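# A Short Proof of Consistency for Causal Networks under Additive Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Liu, Li, and Zhao (2020) estimate an additively faithful directed acyclic graph by thresholding a normalized additive conditional covariance operator. We give a short, self-contained proof that the estimated operator and the estimated graph are consistent. It consists of completing a square and of one elementary lemma on contractions. It covers the whole original range of tuning constants and thresholds, and it improves the convergence rate of the unnormalized operator. We also correct the hypothesis on the kernel $\kappa$. The original theorem assumes only $E\kappa(X^i,X^i)<\infty$, but its proof uses a root-$n$ bound on the sample covariance operator that does not follow from this assumption. Our proof needs only the rate $n^{-1/4}$, for which $E\kappa(X^i,X^i)^{4/3}<\infty$ suffices. A counterexample shows that the theorem is false with any smaller exponent.

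**Keywords:** additive conditional independence, compact operator, consistency, directed acyclic graph, reproducing kernel Hilbert space, Schur complement

## 1. Introduction

A causal hypothesis about a random vector $X=(X^1,\ldots,X^p)$ is commonly encoded by a directed acyclic graph (DAG). Constraint-based methods learn the graph by matching its d-separations with a three-way relation among the variables, usually conditional independence (Spirtes, Glymour, and Scheines, 2000). Lee, Liu, Li, and Zhao (2020), hereafter LLLZ, use the *additive conditional independence* (ACI) of Li, Chun, and Zhao (2014), which can be assessed with univariate kernels. Their model is called the additively faithful DAG, or AFDAG.

The main theorem of LLLZ, their Theorem 22, says that the ACI relations, the skeleton, and the v-structures are all recovered with probability tending to one. It rests on their Theorem 21, the consistency of a ridge estimator of the *normalized additive conditional covariance operator* (NACCO). That result rests in turn on their Theorem 17, a rate for the unnormalized operator (ACCO).

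### 1.1. Our proposal and contributions

The original proof compares each estimator with a regularized population operator, and then compares that operator with the target. It goes through seven lemmas, imports further lemmas from two earlier papers, and handles differences of inverse square roots by means of $3/2$-powers. We replace all of this by two observations.

1. Completing the square around the true regression operator expresses the error of ACCO as three terms, each of which is bounded by inspection.
2. The ridge makes the sample variance operator dominate the population one. Normalization therefore multiplies the true NACCO by contractions that converge strongly to the identity, and this has a vanishing effect on a compact operator.

No intermediate operator is introduced and no difference of inverses is estimated. From operator theory we need only basic facts about positive square roots and compact operators.

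One hypothesis has to be corrected. The proofs of Lemmas 15 and 19 of LLLZ use $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$, where $\Sigma$ is the covariance operator. This is true for bounded kernels, but it does not follow from the stated first-moment assumption. In fact, Theorems 21 and 22 as printed fail for certain unbounded kernels (Proposition 8). We prove both theorems whenever $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/4})$, which includes every case reached by the original argument and gives the best possible moment exponent. Under the first-moment assumption alone, we prove them for tuning constants that decrease slowly enough.

### 1.2. Related work

The only earlier proof we know is that of LLLZ. It follows the analysis of kernel canonical correlation by Fukumizu, Bach, and Gretton (2007), which Fukumizu et al. (2008) extended to non-additive conditional operators. The same $3/2$-power method is used in recent work such as Górecki et al. (2025). Lin et al. (2026) study a related estimator for undirected ACI graphs.

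Our ingredients have precedents. The use of compactness to pass from strong convergence to norm convergence comes from Fukumizu, Bach, and Gretton (2007, Lemma 7), who apply it to the regularization bias. We apply it directly to the sample normalizer. Comparing a population covariance with its regularized sample version is standard in kernel ridge regression (Caponnetto and De Vito, 2007). Completing the square is the classical computation for Schur complements. Expansions around true regression residuals appear in Robinson (1988) and Shah and Peters (2020), and for regression operators in Li and Song (2017). The final thresholding step is the same as in LLLZ.

### 1.3. Organization of the paper

Section 2 recalls the model and the estimator. Section 3 states the consistency results, and Section 4 treats the conditions on the tuning constants and the kernel. Section 5 contains closing comments. The proofs are collected in the Appendix.

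## 2. Additively faithful directed acyclic graph and its estimator

The definitions and assumptions in this section are those of LLLZ, with shorter subscripts.

### 2.1. Additive reproducing kernel Hilbert spaces and basic operators

Let $\mathsf V=\{1,\ldots,p\}$, with $p$ fixed, and let $\kappa$ be a measurable positive definite kernel.

**Assumption 1** *For every $i\in\mathsf V$, $E\kappa(X^i,X^i)$ is finite.*

Within the reproducing kernel Hilbert space of $\kappa$, let $\mathscr H_i$ be the orthogonal complement of the functions $f$ with $\operatorname{var}f(X^i)=0$. For $\mathsf S\subseteq\mathsf V$, let $\mathscr H_{\mathsf S}$ be the orthogonal direct sum $\oplus_{k\in\mathsf S}\mathscr H_k$, viewed as a subspace of $\mathscr H_{\mathsf V}$. For $f\in\mathscr H_{\mathsf V}$, write $f(X)=\sum_k f_k(X^k)$. The covariance operator and its version for an i.i.d. sample of size $n$ are defined by

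$$\langle f,\Sigma g\rangle=\operatorname{cov}[f(X),g(X)],\qquad \langle f,\hat\Sigma g\rangle=\operatorname{cov}_n[f(X),g(X)].$$

Here $\operatorname{cov}_n$, and later $E_n$, refer to the empirical distribution. Subscripts denote blocks, so that $\Sigma_{\mathsf Sj}$ maps $\mathscr H_j$ to $\mathscr H_{\mathsf S}$. Operators carry the operator norm.

Each $\Sigma_{ii}$ is injective, so $\Sigma_{ii}^{1/2}$ is injective and has dense range. By the Cauchy–Schwarz inequality there is a unique contraction $R_{ij}$, the correlation operator, with $\Sigma_{ij}=\Sigma_{ii}^{1/2}R_{ij}\Sigma_{jj}^{1/2}$ (Baker, 1973). Let $R_{i\mathsf S}$, $R_{\mathsf Sj}$, and $R_{\mathsf{SS}}$ be the corresponding block operators, and let $D_{\mathsf S}=\operatorname{diag}(\Sigma_{kk}:k\in\mathsf S)$. As in LLLZ (Section 3.1), $R_{\mathsf{SS}}$ is taken to have a bounded inverse, which the definition of NACCO requires.

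**Assumption 2** *Whenever $k\notin\mathsf S$, some bounded operator $T_k:\mathscr H_k\to\mathscr H_{\mathsf S}$ satisfies $R_{\mathsf Sk}\Sigma_{kk}^{1/2}=R_{\mathsf{SS}}D_{\mathsf S}^{1/2}T_k$.*

**Assumption 3** *The operators $R_{ij}$ with $i\ne j$ are compact.*

We call $T_k$ the regression operator, and define the *residual operator* $L_k:\mathscr H_k\to\mathscr H_{\mathsf V}$ by $L_kf=f-T_kf$. Both depend on $\mathsf S$. Since $f$ and $T_kf$ are orthogonal, $\|T_k\|\le\|L_k\|$. When $\mathsf S$ is empty, terms involving $\mathscr H_{\mathsf S}$ are zero.

### 2.2. Additive conditional independence and NACCO

Let $\mathscr T$ be the finite set of triplets $(i,j,\mathsf S)$ with $i\neq j$ and $\mathsf S\subseteq\mathsf V\setminus\{i,j\}$. A triplet satisfies ACI if $(L_if)(X)$ and $(L_jg)(X)$ are uncorrelated for all $f\in\mathscr H_i$ and $g\in\mathscr H_j$, that is, if $L_i^*\Sigma L_j=0$. Let $\mathscr C_A$ be the set of these triplets. The vector $X$ is *additively faithful* to a DAG $\mathsf G$ if $\mathscr C_A$ equals the set $\mathscr D$ of triplets in which $\mathsf S$ d-separates $i$ and $j$.

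NACCO and ACCO are, respectively,

$$R_{ij|\mathsf S}=R_{ij}-R_{i\mathsf S}R_{\mathsf{SS}}^{-1}R_{\mathsf Sj},\qquad \Sigma_{ij|\mathsf S}=\Sigma_{ii}^{1/2}R_{ij|\mathsf S}\Sigma_{jj}^{1/2}.\tag{1}$$

Their link with ACI is due to LLLZ. We include its proof to keep the argument self-contained.

**Proposition 1** *Under Assumptions 1 and 2, $\Sigma_{\mathsf{SV}}L_k=0$ for $k\notin\mathsf S$, and $\Sigma_{ij|\mathsf S}=L_i^*\Sigma L_j$. Hence $(i,j,\mathsf S)\in\mathscr C_A$ if and only if $R_{ij|\mathsf S}=0$.*

### 2.3. Estimation of AFDAG

Throughout, $\epsilon_n$ and $\delta_n$ are positive constants tending to zero. The ridge estimators of ACCO and NACCO are

$$\begin{aligned}
\hat\Sigma_{ij|\mathsf S}&=\hat\Sigma_{ij}-\hat\Sigma_{i\mathsf S}(\hat\Sigma_{\mathsf{SS}}+\epsilon_nI)^{-1}\hat\Sigma_{\mathsf Sj},\\
\hat R_{ij|\mathsf S}&=(\hat\Sigma_{ii}+\delta_nI)^{-1/2}\,\hat\Sigma_{ij|\mathsf S}\,(\hat\Sigma_{jj}+\delta_nI)^{-1/2}.
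\end{aligned}\tag{2}$$

For a fixed threshold $\rho>0$, set $\hat{\mathscr C}_A=\{(i,j,\mathsf S)\in\mathscr T:\|\hat R_{ij|\mathsf S}\|<\rho\}$.

The estimated skeleton $\hat{\mathsf E}_{\rm SKE}$ joins $i$ and $j$ when no triplet $(i,j,\mathsf S)$ lies in $\hat{\mathscr C}_A$. The estimated set of v-structures $\hat{\mathscr V}$ contains $i\to k\leftarrow j$ when $i$ and $j$ are nonadjacent neighbors of $k$ in that skeleton, and $k$ belongs to no $\mathsf S$ with $(i,j,\mathsf S)\in\hat{\mathscr C}_A$. Applied to $\mathscr D$ in place of $\hat{\mathscr C}_A$, these two rules return the true skeleton $\mathsf E_{\rm SKE}$ and the true v-structures $\mathscr V$ (Verma and Pearl, 1990, Lemmas 1 and 2).

Write $a_n\prec b_n$ for $a_n/b_n\to0$. The tuning condition of LLLZ is

$$n^{-1/2}\prec\epsilon_n\prec1,\qquad n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{1/2}\prec\delta_n^{3/2}.\tag{3}$$

This is their display (25), where the first exponent is misprinted as $1/2$.

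## 3. Consistency

The sample enters our bounds only through

$$\Delta_n=\|\hat\Sigma-\Sigma\|\qquad\text{and}\qquad r_n=(\Delta_n+\epsilon_n)^2/\epsilon_n.$$

These satisfy

$$\Delta_n+\epsilon_n\le r_n\le2\epsilon_n+2\Delta_n^2/\epsilon_n.\tag{4}$$

We work under the single condition

$$r_n/\delta_n\xrightarrow{P}0.\tag{5}$$

If $\Delta_n=O_P(n^{-1/4})$, then (4) gives $r_n=O_P(\epsilon_n+n^{-1/2}\epsilon_n^{-1})$. In that case every pair $(\epsilon_n,\delta_n)$ allowed by (3) satisfies (5).

### 3.1. Consistency of ACCO

The first result is an inequality that holds for every sample.

**Theorem 2** *Under Assumptions 1 and 2, for every $(i,j,\mathsf S)\in\mathscr T$,*

$$\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|\le2\|L_i\|\|L_j\|\,r_n.$$

Thus the rate $O_P(\epsilon_n^{1/2}+n^{-1/2}\epsilon_n^{-1})$ in Theorem 17 of LLLZ already holds when $\Delta_n=O_P(n^{-1/4})$. When $\Delta_n=O_P(n^{-1/2})$ and $n^{-1/2}\prec\epsilon_n$, it improves to $O_P(\epsilon_n)$.

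### 3.2. Consistency of NACCO

Normalization is handled by a deterministic lemma.

**Lemma 3** *Let $A$ and $A_n$ be bounded, self-adjoint, positive semidefinite operators on a Hilbert space $\mathscr H$. Suppose that $A$ is injective and $\|A_n-A\|\le\delta_n$. Then $Q_n=(A_n+\delta_nI)^{-1/2}A^{1/2}$ satisfies $\|Q_n\|\le1$, and $\|(Q_n-I)K\|\to0$ for every compact operator $K$ with values in $\mathscr H$.*

**Theorem 4** *Under Assumptions 1, 2, 3 and condition (5), for every $(i,j,\mathsf S)\in\mathscr T$,*

$$\|\hat R_{ij|\mathsf S}-R_{ij|\mathsf S}\|\xrightarrow{P}0.$$

### 3.3. Consistency of the estimator of AFDAG

Let $\rho_0=\min\{\|R_{ij|\mathsf S}\|:(i,j,\mathsf S)\in\mathscr T\setminus\mathscr C_A\}$, with $\min\emptyset=\infty$. By Proposition 1, $\rho_0>0$.

**Theorem 5** *Let Assumptions 1, 2, 3 and condition (5) hold, and let $X$ be additively faithful to $\mathsf G$. Then, for every $0<\rho<\rho_0$,*

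$$P\big(\hat{\mathscr C}_A=\mathscr C_A,\ \ \hat{\mathsf E}_{\rm SKE}=\mathsf E_{\rm SKE},\ \ \hat{\mathscr V}=\mathscr V\big)\to1.$$

## 4. Tuning constants and moments of the kernel

### 4.1. Sufficient conditions

A standard truncation argument controls $\Delta_n$.

**Lemma 6** *Under Assumption 1, $E\Delta_n\to0$. If $E\kappa(X^i,X^i)^q<\infty$ for all $i$, where $1<q\le2$, then $E\Delta_n=O(n^{1/q-1})$.*

This gives Theorems 21 and 22 of LLLZ, with the hypothesis on the kernel corrected.

**Corollary 7** *Let Assumptions 1, 2, 3 and condition (3) hold, and let $X$ be additively faithful to $\mathsf G$. The conclusions of Theorems 4 and 5 hold in each of the following cases:*

*(a) $\Delta_n=O_P(n^{-1/4})$, which is true if $E\kappa(X^i,X^i)^{4/3}<\infty$ for all $i$;*

*(b) $E\Delta_n=O(\epsilon_n)$.*

Case (a) includes all bounded kernels and all tuning constants satisfying (3). Case (b) needs no moment beyond Assumption 1, and such tuning constants always exist. For example, $\epsilon_n=E\Delta_n+n^{-1/3}$ and $\delta_n=\epsilon_n^{1/4}$ satisfy both (b) and (3).

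### 4.2. Sharpness of the moment condition

The next result plays no part in the consistency proof. It shows that a correction is unavoidable and that the exponent $4/3$ cannot be lowered.

**Proposition 8** *Let $\epsilon_n=n^{-1/2}(\log_2n)^2$ and $\delta_n=1/\log_2n$, which satisfy (3). For each statement below there are a kernel and a vector $(X^1,X^2,X^3)$, additively faithful to the DAG with no edges and satisfying Assumptions 1, 2, and 3, for which the statement holds.*

*(a) $E\kappa(X^i,X^i)^q<\infty$ for all $i$ and all $0<q<4/3$, but $\hat R_{12|\{3\}}$ is inconsistent and $\liminf_nP(\hat{\mathscr C}_A=\mathscr C_A)=0$ for every $0<\rho<1/6$.*

*(b) $\liminf_nP(\hat{\mathsf E}_{\rm SKE}=\mathsf E_{\rm SKE})=0$ for every $0<\rho<1/\sqrt6$.*

## 5. Concluding remarks

The consistency of the AFDAG estimator reduces to an algebraic identity and a lemma on contractions. Independence of the observations is used only to bound $\Delta_n$, so Theorems 4 and 5 apply to any sampling scheme that satisfies (5).

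When $\mathsf S$ is empty, the error of ACCO is at most $\Delta_n$, and the proof of Theorem 4 needs only $\Delta_n=o_P(\delta_n)$. For bounded kernels it therefore also proves the operator convergence behind kernel canonical correlation analysis for $n^{-1/2}\prec\delta_n\prec1$. Fukumizu, Bach, and Gretton (2007) require $n^{-1/3}\prec\delta_n\prec1$.

Like the theorem of LLLZ, our results concern the ridge estimator with fixed $p$ and a fixed threshold. They do not address the principal-component inverse or the permutation threshold.

## Appendix: Proofs

**Proof of Proposition 1:** Multiplying the equation in Assumption 2 on the left by $D_{\mathsf S}^{1/2}$ gives $\Sigma_{\mathsf Sk}=\Sigma_{\mathsf{SS}}T_k$, which is $\Sigma_{\mathsf{SV}}L_k=0$. Hence

$$L_i^*\Sigma L_j=\Sigma_{ij}-\Sigma_{i\mathsf S}T_j=\Sigma_{ij}-\Sigma_{ii}^{1/2}R_{i\mathsf S}D_{\mathsf S}^{1/2}T_j=\Sigma_{ij|\mathsf S},$$

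because $D_{\mathsf S}^{1/2}T_j=R_{\mathsf{SS}}^{-1}R_{\mathsf Sj}\Sigma_{jj}^{1/2}$. The last assertion follows from (1), since $\Sigma_{ii}^{1/2}$ is injective and $\Sigma_{jj}^{1/2}$ has dense range. □

**Proof of Theorem 2:** Put $B=\hat\Sigma_{\mathsf{SS}}+\epsilon_nI$ and $F_k=\hat\Sigma_{\mathsf Sk}-BT_k$ for $k=i,j$. Expanding the products gives

$$\begin{aligned}
L_i^*\hat\Sigma L_j+\epsilon_nT_i^*T_j&=\hat\Sigma_{ij}-\hat\Sigma_{i\mathsf S}T_j-T_i^*\hat\Sigma_{\mathsf Sj}+T_i^*BT_j,\\
F_i^*B^{-1}F_j&=\hat\Sigma_{i\mathsf S}B^{-1}\hat\Sigma_{\mathsf Sj}-\hat\Sigma_{i\mathsf S}T_j-T_i^*\hat\Sigma_{\mathsf Sj}+T_i^*BT_j.
\end{aligned}$$

Subtract the second line from the first and use Proposition 1:

$$\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}=L_i^*(\hat\Sigma-\Sigma)L_j+\epsilon_nT_i^*T_j-F_i^*B^{-1}F_j.\tag{6}$$

Proposition 1 also gives $F_k=(\hat\Sigma-\Sigma)_{\mathsf{SV}}L_k-\epsilon_nT_k$, so $\|F_k\|\le(\Delta_n+\epsilon_n)\|L_k\|$. As $\|B^{-1}\|\le1/\epsilon_n$, the norm of (6) is at most $\|L_i\|\|L_j\|(\Delta_n+\epsilon_n+r_n)$. Now apply (4). □

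**Proof of Lemma 3:** Put $C_n=A_n+\delta_nI$, so that $0\le C_n-A\le2\delta_nI$. The lower bound gives $Q_nQ_n^*=C_n^{-1/2}AC_n^{-1/2}\le I$. The upper bound gives

$$\|Q_nA^{1/2}-C_n^{1/2}\|=\|C_n^{-1/2}(A-C_n)\|\le2\delta_n^{1/2}\to0.$$

Also $C_n^{1/2}\to A^{1/2}$ in norm, because $C_n\to A$ and the square root is a uniform limit of polynomials on bounded intervals. Thus $Q_nh\to h$ for all $h$ in the range of $A^{1/2}$, which is dense. Contractions that converge on a dense set converge uniformly on every compact set. Apply this to the closure of the image of the unit ball under $K$. □

**Proof of Theorem 4:** By the subsequence criterion for convergence in probability, we may assume that $r_n/\delta_n\to0$ almost surely. Fix an outcome for which this holds. Eventually $\Delta_n\le r_n\le\delta_n$, so Lemma 3 applies to

$$Q_{k,n}=(\hat\Sigma_{kk}+\delta_nI)^{-1/2}\Sigma_{kk}^{1/2},\qquad k=i,j.$$

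The operator $K=R_{ij|\mathsf S}$ is compact by Assumption 3. Replacing $\hat\Sigma_{ij|\mathsf S}$ by $\Sigma_{ij|\mathsf S}$ in the second line of (2) produces $Q_{i,n}KQ_{j,n}^*$. Therefore

$$\|\hat R_{ij|\mathsf S}-K\|\le\delta_n^{-1}\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|+\|(Q_{i,n}-I)K\|+\|(Q_{j,n}-I)K^*\|.$$

The first term tends to zero by Theorem 2, and the other two by Lemma 3. □

**Proof of Theorem 5:** The norm $\|R_{ij|\mathsf S}\|$ is zero on $\mathscr C_A$ and at least $\rho_0$ elsewhere. Hence $\hat{\mathscr C}_A=\mathscr C_A=\mathscr D$ on the event

$$\max_{(i,j,\mathsf S)\in\mathscr T}\|\hat R_{ij|\mathsf S}-R_{ij|\mathsf S}\|<\min(\rho,\rho_0-\rho).$$

On this event the rules of Section 2.3 return $\mathsf E_{\rm SKE}$ and $\mathscr V$. Its probability tends to one by Theorem 4, since $\mathscr T$ is finite. □

**Proof of Lemma 6:** Each $\mathscr H_i$ is separable, since $\Sigma_{ii}$ is injective and has finite trace. Let $Z^i$ be the projection of $\kappa(\cdot,X^i)$ onto $\mathscr H_i$, minus its mean. Put $Z=(Z^1,\ldots,Z^p)$, $\bar Z=E_nZ$, and $\xi=\|Z\|^2$. Then

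$$\Sigma=E(Z\otimes Z),\qquad\hat\Sigma=E_n(Z\otimes Z)-\bar Z\otimes\bar Z,\qquad E\|\bar Z\|^2=E\xi/n.\tag{7}$$

The Hilbert–Schmidt norm of $Z\otimes Z$ is $\xi$. Split this operator according to whether $\xi\le M$. Use the variance of a sample mean in the Hilbert–Schmidt space for the bounded part, and the triangle inequality for the other part, to obtain

$$E\Delta_n\le n^{-1/2}\{E[\xi^2\mathbf 1(\xi\le M)]\}^{1/2}+2E[\xi\mathbf 1(\xi>M)]+E\xi/n.$$

Assumption 1 gives $E\xi<\infty$, and the choice $M=n^{1/2}$ makes the right side tend to zero. Under the $q$th moment condition, $E\xi^q<\infty$, and the first two terms are $O(n^{-1/2}M^{1-q/2})$ and $O(M^{1-q})$. Take $M=n^{1/q}$. □

**Proof of Corollary 7:** In both cases (4) gives $r_n=O_P(\epsilon_n+n^{-1/2}\epsilon_n^{-1})$. This is $o_P(\delta_n)$ by (3), because $\epsilon_n$ and $\delta_n$ tend to zero. The moment statement in (a) is Lemma 6 with $q=4/3$. □

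**Proof of Proposition 8:** We let rare observations cancel the covariance created by common ones, and then look at sample sizes at which the rare observations have not yet appeared.

*Construction.* For $m\ge1$, put $n_m=2^{2^{m+3}}$ and $d_m=\delta_{n_m}=2^{-m-3}$. Set

$$s_m=(\epsilon_{n_m}/d_m)^{1/2}\ \text{ for (a)},\qquad s_m=1\ \text{ for (b)},\qquad t_m=(n_ms_m)^{1/2}.$$

In both cases $s_m$ is bounded. Let $\{e_m\}$ be the standard basis of $\ell^2$, and let $\Gamma$ consist of $0$ and all the vectors $\pm e_m$, $\pm s_me_m$, $\pm t_me_m$. Let $\nu$ be the law that gives mass $n_m^{-2}$ to each nonzero multiple of $e_m$ in $\Gamma$, and the remaining mass to $0$.

Define $Z=(Z^1,Z^2,Z^3)$ by the following mixture, in which $m\ge1$, $k\in\{1,2\}$, and the sign is chosen by a fair coin.

- *Common type $(m,k)$*, with probability $d_m$: $(Z^k,Z^3)=\pm(e_m,s_me_m)$ and $Z^{3-k}=0$.
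- *Rare type $(m,k)$*, with probability $d_m/n_m$: $(Z^k,Z^3)=\pm(t_me_m,-t_me_m)$ and $Z^{3-k}=0$.
- With the remaining probability, which exceeds $1/2$: $Z^1,Z^2,Z^3$ are independent with law $\nu$.

Choose a bijection $\phi:\mathbb N\to\Gamma$, and put $X^i=\phi^{-1}(Z^i)$ and $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$. The support of $X$ is $\mathbb N^3$, a product set as LLLZ require. Each $\mathscr H_i$ is identified with $\ell^2$, and $\kappa(\cdot,X^i)$ with $Z^i$.

*The assumptions.* Since $s_m$ is bounded and $n_m^{-2}\le d_m/n_m$, the moment $E\kappa(X^i,X^i)^q$ is finite whenever $\sum_md_mt_m^{2q}/n_m$ is finite. In (a), $t_m^2=n_m^{3/4}(\log_2n_m)^{3/2}$, so the sum converges for $q<4/3$. In (b), $t_m^2=n_m$, so it converges for $q=1$.

Next, $EZ=0$ and $\Sigma_{12}=0$, while for $k=1,2$,

$$\Sigma_{k3}=\sum_m(d_ms_m-d_mt_m^2/n_m)\,e_m\otimes e_m=0.$$

Thus $R_{\mathsf{VV}}=I$, Assumption 2 holds with $T_k=0$, and Assumption 3 holds. Every $R_{ij|\mathsf S}$ vanishes, so $X$ is additively faithful to the DAG with no edges.

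*The sample.* Take $n=n_m$, let $m\to\infty$, and drop the subscripts from $s_m$, $\epsilon_n$, and $\delta_n=d_m$. Let $N_k$ count the observations of common type $(m,k)$. It is binomial with mean $n\delta\to\infty$, so $N_k/(n\delta)\to1$ in probability.

With probability at least $1-2\delta-18/n$, no other observation has a nonzero coordinate along $e_m$. On that event the blocks of $\tilde\Sigma=E_n(Z\otimes Z)$ satisfy $\tilde\Sigma_{ij}e_m=a_{ij}e_m$, where

$$(a_{ij})=\frac1n\begin{pmatrix}N_1&0&sN_1\\0&N_2&sN_2\\sN_1&sN_2&s^2(N_1+N_2)\end{pmatrix}.$$

By (7), $\|\hat\Sigma-\tilde\Sigma\|=O_P(n^{-1})$, $0\le\hat\Sigma\le\tilde\Sigma$, and $\|\tilde\Sigma\|=O_P(1)$. The identity $U^{-1}-W^{-1}=U^{-1}(W-U)W^{-1}$ then shows that using $\tilde\Sigma$ in the first line of (2) changes $\hat\Sigma_{ij|\mathsf S}$ by $O_P(n^{-1}\epsilon^{-2})=O_P(\delta^4)$.

Evaluate the bilinear form of $\hat R_{ij|\{l\}}$ at the vectors $(\hat\Sigma_{ii}+\delta I)^{1/2}e_m$ and $(\hat\Sigma_{jj}+\delta I)^{1/2}e_m$. On the event above, this gives

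$$\|\hat R_{ij|\{l\}}\|\ge\frac{|a_{ij}-a_{il}a_{lj}/(a_{ll}+\epsilon)|}{\{(a_{ii}+\delta)(a_{jj}+\delta)\}^{1/2}}-o_P(1).\tag{8}$$

The same bound holds for $\mathsf S=\emptyset$, with numerator $|a_{ij}|$.

In (a), take $(i,j,l)=(1,2,3)$ and recall that $s^2\delta=\epsilon$. Up to factors $1+o_P(1)$, we have $a_{13}a_{32}=\epsilon\delta$, $a_{33}=2\epsilon$, and $a_{11}=a_{22}=\delta$. The right side of (8) therefore tends to $1/6$ in probability, although $R_{12|\{3\}}=0$. For $\rho<1/6$, the triplet $(1,2,\{3\})$ is missing from $\hat{\mathscr C}_A$ with probability tending to one along $n_m$.

In (b), take $(i,j)=(1,3)$. Since $a_{12}=0$, the bound tends to $1/\sqrt6$ for both $\mathsf S=\emptyset$ and $\mathsf S=\{2\}$. For $\rho<1/\sqrt6$, the estimated skeleton contains a false edge between $1$ and $3$ with probability tending to one along $n_m$. □
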